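# A DICHOTOMY FOR THE CONTROL CONDITIONS OF A HALPERN-TYPE METHOD: AN EXPLICIT CRITERION OR NO BOREL CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-term viscosity scheme of Shang and Su for a common solution of an equilibrium problem, a variational inequality and a fixed point problem. The Hilbert space has dimension at least two, and the step sizes and resolvent parameters obey the usual bounds. For each relaxation sequence $\{\beta_n\}$, consider the viscosity weights $\{\alpha_n\}$ that give strong convergence to the viscosity solution for all consistent problems. We prove that this set is either described by two elementary conditions or is complete coanalytic, and that one inequality for $\{\beta_n\}$ decides which. In the second case no Borel condition is both necessary and sufficient. This case includes Halpern's iteration, even if each $\alpha_n$ is required to be $1/n$ or $2/n$. For the equilibrium problem alone, with standard weights, we show that the resolvent parameters also admit no Borel criterion once they are allowed to tend to zero.

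AMS Mathematics Subject Classification: 47H09; 47H05; 47J26; 03E15.

Key words and phrases: Nonexpansive mapping; equilibrium problem; Halpern iteration; control condition; complete coanalytic set

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $\mathrm{Fix}(S)$ for the fixed point set of a nonexpansive mapping $S:C\to H$. A mapping $A:C\to H$ is $\mu$-inverse-strongly monotone, where $\mu>0$, if
$$\langle x-y,Ax-Ay\rangle\ge\mu\|Ax-Ay\|^2\quad(x,y\in C).$$
The set $VI(C,A)$ consists of the $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For $F:C\times C\to\mathbf R$, the set $EP(F)$ consists of the $x\in C$ with $F(x,y)\ge0$ for all $y\in C$.

For a self-mapping $S$, Halpern [10] studied the iteration
$$x_{n+1}=\alpha_na+(1-\alpha_n)Sx_n.\tag{1.1}$$
He observed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are needed if $\{x_n\}$ is always to converge to the fixed point nearest to $a$. These conditions become sufficient when any one of the following is added:
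$$\frac{\alpha_{n+1}-\alpha_n}{\alpha_{n+1}^2}\to0,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad\frac{\alpha_{n+1}}{\alpha_n}\to1.\tag{1.2}$$
They are due to Lions [14], Wittmann [22] and Xu [23], respectively. Suzuki [20] compared the known sufficient conditions and strengthened the necessary ones. His aim was the problem, which he attributes to Reich, of closing the gap between them. Chidume and Chidume [7] and Suzuki [18] showed that there is no gap when $S$ is replaced by a fixed average of $S$ and the identity.

Iiduka and Takahashi [11] extended (1.1) to variational inequalities, and Takahashi and Takahashi [21] extended it to equilibrium problems. Shang and Su [17] then considered the scheme
$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_C(u_n-\lambda_nAu_n),\end{cases}\tag{1.3}$$
where $f$ is a contraction, the weights are nonnegative with sum one, and
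$$\inf_nr_n>0,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<2\mu.\tag{1.4}$$
Put $\Omega=\mathrm{Fix}(S)\cap VI(C,A)\cap EP(F)$. Their theorem gives strong convergence to the point $z=P_\Omega f(z)$ with only Halpern's two conditions on $\{\alpha_n\}$. It assumes that $0<\liminf\beta_n\le\limsup\beta_n<1$ and that the increments of $\{r_n\}$ and $\{\lambda_n\}$ tend to zero. In their application without the middle term, Wittmann's condition reappears. Recent quantitative results for such three-term iterations are given in [9].

This raises two questions. How much of the middle term is needed, and what is the correct condition on $\{\alpha_n\}$ when there is less of it?

Fix $H$ with $\dim H\ge2$, and fix $\mu$, $\{r_n\}$ and $\{\lambda_n\}$ satisfying (1.4). For $\beta\in[0,1]^{\mathbf N}$, give $X_\beta=\prod_n[0,1-\beta_n]$ the product topology. Call $\alpha\in X_\beta$ *acceptable* if (1.3) converges strongly to $z$ for all data with $\Omega\ne\emptyset$, and let $\mathcal A_\beta$ be the set of acceptable sequences. The deciding condition is the following.

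**(R)** There is $K>0$ such that, for every finite interval $I\subset\mathbf N$,
$$\sum_{n\in I}(1-\beta_n)\le K\Big(1+\sum_{n\in I}\beta_n(1-\beta_n)\Big).$$

It holds if $\liminf\beta_n>0$ and fails if $\beta_n\to0$. We prove that, under (R), a sequence is acceptable exactly when
$$\sum_n\alpha_n=\infty\quad\text{and}\quad\lim_{n\to\infty}\sum_{k=1}^n\alpha_k\beta_{k+1}\cdots\beta_n=0.\tag{N}$$
If (R) fails, then $\mathcal A_\beta$ is complete coanalytic, and so it is neither Borel nor analytic.

Every condition built from the coefficients by arithmetic, series, products, upper and lower limits, and quantifiers over integers defines a Borel set. If the condition also asks for the existence of auxiliary sequences, the set is analytic. Thus no condition of either kind closes the gap for (1.1), and every such sufficient condition can be strictly weakened.

We prove a similar theorem for $\{r_n\}$ when $S=I$ and $A=0$. The scheme is then an anchored proximal point method, for which sufficient conditions are given in [12, 23].

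The result under (R) is close to [7, 17, 18] and to the theorems for strongly nonexpansive mappings in [15, 16]. The new points are the non-Borel alternative and the exact boundary between the two cases. The model for our completeness statement is the theorem of Ajtai and Kechris [1] on everywhere convergent Fourier series, and coding trees by nested scales is a standard method [13]. Here the main difficulty is to prove convergence for all nonlinear data when the tree is well founded. We do this by inserting oscillating weights into the averaging argument of Baillon's ergodic theorem [2].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\mathbb B$ for the closed unit ball. For a sequence $\{t_n\}$ and a finite interval $I\subset\mathbf N$, put $t(I)=\sum_{n\in I}t_n$. Throughout, $\delta_n=1-\beta_n$. The inner product is extended *bilinearly* to $H+iH$, so that $\|v\|^2=\langle\bar v,v\rangle$.

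Bifunctions are subject to the usual assumptions, for all $x,y,x'\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(x'-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A *problem* consists of $C$, $F$, $A$, $S$ as above with $\Omega\neq\emptyset$, a contraction $f:H\to H$ and a point $x_1\in H$.

**Lemma 2.1** [3, 8]. *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=EP(F)$.*

Adding two defining inequalities and using (A2), we get
$$\Big\langle T_rx-T_sx',\ \frac{x-T_rx}r-\frac{x'-T_sx'}s\Big\rangle\ge0.\tag{2.1}$$
For $x'=x$ this gives
$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|.\tag{2.2}$$

**Lemma 2.2.** (a) [6] *Let $W:\mathbb B\to\mathbb B$ be nonexpansive. If $x_k\rightharpoonup x$ and $x_k-Wx_k\to0$, then $Wx=x$. For $a\in\mathbb B$, the solutions of $z_k=a/k+(1-1/k)Wz_k$ converge strongly to $P_{\mathrm{Fix}(W)}a$.*

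(b) [4, Chapter II] *A monotone subset of $H\times H$ with bounded range has a maximal monotone extension with bounded range and with domain $H$.*

Part (b) is obtained by applying two facts to the inverse. A maximal extension exists with domain in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is onto.

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. It is *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of $\{0,1\}^{\mathbf N}$ is a continuous preimage of it.

A *tree* is a set of finite sequences of positive integers that is closed under initial segments. Identified with their indicator functions, trees form a compact metrizable space. A tree is *well founded* if it has no infinite branch, and it then has a countable ordinal rank.

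**Lemma 2.3** [13, Sections 27, 31, 32]. *The set $\mathrm{WF}$ of well-founded trees is complete coanalytic and is not analytic. On each analytic subset of $\mathrm{WF}$ the rank is bounded by a countable ordinal. Every coanalytic set is a union of $\aleph_1$ Borel sets.*

Put $V_n=P_C(I-\lambda_nA)T_{r_n}$ and $W_n=SV_n$. These mappings are nonexpansive and fix every point of $\Omega$.

**Lemma 2.4.** *Assume (1.4) and $0\in\Omega$, and put $D_m(x)=\|x\|^2-\|W_mx\|^2\geq 0$. There are constants $\kappa,\kappa_1,\kappa_2,\dots$ such that, for all $x$, $m$ and $n$,*
$$\|x-V_mx\|\le\kappa\sqrt{D_m(x)},\qquad\|W_nx-W_mx\|\le\kappa_n\sqrt{D_m(x)}.$$
*Moreover, $\mathrm{Fix}(W_n)=\Omega$.*

*Proof.* Let $u=T_{r_m}x$, $w=V_mx$ and $g=\lambda_m(Au-A0)$. Firm nonexpansiveness gives $\|x-u\|^2\le\|x\|^2-\|u\|^2$ and
$$\|w\|^2+\|u-g-w\|^2\le\|u-g\|^2\le\|u\|^2-(2\mu/\lambda_m-1)\|g\|^2.$$
Since $\|W_mx\|\le\|w\|$, it follows that $\|x-u\|+\|u-w\|\le\kappa\sqrt{D_m(x)}$. This proves the first estimate. It also shows that $W_mx=x$ forces $x=u=w=Sx$, that is, $x\in\Omega$.

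The point $P_C(u-\lambda Au)$ is the resolvent at $u$, with parameter $\lambda$, of the bifunction $(p,q)\mapsto\langle Au,q-p\rangle$. Two applications of (2.2) therefore give
$$\|W_nx-W_mx\|\le|1-r_n/r_m|\,\|x-u\|+|1-\lambda_n/\lambda_m|\,\|u-w\|.$$
The second estimate follows from (1.4). □

The next statement is an interval form of Xu's lemma [23].

**Lemma 2.5.** *Let $s_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $s_{n+1}\le(1-\alpha_n)s_n+t_n$. Suppose that $\limsup_lt(J_l)\le0$ whenever the intervals $J_l$ satisfy $\min J_l\to\infty$ and $\alpha(J_l)\le2$. Then $s_n\to0$.*

*Proof.* An interval $I$ can be cut into at most $1+\alpha(I)$ intervals of $\alpha$-sum at most $2$. So, given $\eta>0$, there is $N$ with $t(I)\le\eta(1+\alpha(I))$ for all $I\subset[N,\infty)$. If $N\le m<k$ and $s_n>2\eta$ for $m<n<k$, then
$$s_k\le s_m+2\eta-\eta\sum_{m<n<k}\alpha_n.$$
Hence $s_m\le2\eta$ for some $m\ge N$. For each later $k$, use the last such $m$ before $k$ to obtain $s_k\le4\eta$. □

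Call a problem *normalized* if $f$ is a constant $a$, both $a$ and $x_1$ lie in $\mathbb B$, and $P_\Omega a=0$. Then $\langle a,p\rangle\le0$ for $p\in\Omega$. We put $y_n=W_nx_n$ and $d_n=\|x_n\|^2-\|y_n\|^2$. The points $x_n,u_n,y_n$ lie in $\mathbb B$, and
$$x_{n+1}=\beta_nx_n+\delta_ny_n+\alpha_n(a-y_n).\tag{2.3}$$

**Lemma 2.6.** *Let $\sum\alpha_n=\infty$; the bound $\inf r_n>0$ is not needed here. If $x_n\to0$ for every normalized problem, then $x_n\to z$ for every problem. For a normalized problem,*
$$\sum_{n\in I}\big(\delta_nd_n+\beta_n\delta_n\|x_n-y_n\|^2\big)\le1+4\alpha(I),\tag{2.4}$$
*and $x_n\to0$ provided that*
$$\limsup_l\Big\langle a,\sum_{n\in J_l}\alpha_nx_{n+1}\Big\rangle\le0\quad\text{whenever }\min J_l\to\infty,\ \alpha(J_l)\le2.\tag{2.5}$$

*Proof.* The reduction to constant $f$ is Suzuki's [19]. Let $\rho<1$ be a Lipschitz constant of $f$, and generate $x_n'$ with the constant $f(z)$ in place of $f$. A translation and a dilation normalize this second problem, so $x_n'\to z$. Now apply Lemma 2.5 to
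$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-x_n'\|+\rho\alpha_n\|x_n'-z\|.$$

For a normalized problem, (2.3) gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-\delta_nd_n-\beta_n\delta_n\|x_n-y_n\|^2+4\alpha_n,$$
and (2.4) follows by summation. Finally,
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle a,x_{n+1}\rangle,$$
so Lemma 2.5 proves the last assertion. □

We now attach a frequency to each node of a tree. List all finite sequences as $\sigma_1=\emptyset,\sigma_2,\dots$, with each sequence after its proper initial segments. Put
$$Q_k=\{l:\sigma_l\text{ is an initial segment of }\sigma_k\},\qquad\omega_l=2^{-l(l-1)},$$
$$\theta_k=\sum_{l\in Q_k}\omega_l\in[1,\tfrac43],\qquad L_k=2^{k^2},\qquad Z_{\mathcal T}=\{k:\sigma_k\in\mathcal T\}.$$

**Lemma 2.7.** (a) *If the tree $\mathcal T$ has an infinite branch, there is $\theta\in[1,\frac43]$ such that $L_k|\theta_k-\theta|\to0$ along an infinite subset of $Z_{\mathcal T}$.*

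(b) *If $\mathcal T$ is well founded, then for every real $\theta$ we have $L_k|\theta_k-\theta|\to\infty$ as $k\to\infty$ in $Z_{\mathcal T}$.*

*Proof.* Note that $\max Q_k=k$ and $\omega_{l+1}\le\omega_l/4$.

(a) Let $Q$ be the set of indices of the nodes on the branch, and let $\theta=\sum_{l\in Q}\omega_l$. For $k\in Q$ we have $Q\cap[1,k]=Q_k$. Hence $L_k|\theta_k-\theta|\le\frac43L_k\omega_{k+1}=\frac432^{-k}$.

(b) Suppose that $L_k|\theta_k-\theta|$ is bounded along a subsequence of $Z_{\mathcal T}$. We may assume that $Q_k$ converges pointwise to a set $Q$ along it, and then $\theta=\sum_{l\in Q}\omega_l$. If $Q\cap[1,k]\ne Q_k$, the first index at which the sets differ gives
$$L_k|\theta_k-\theta|\ge\tfrac23L_k\omega_k=\tfrac232^k.$$
So $Q\cap[1,k]=Q_k$ for all large $k$ in the subsequence. For two such indices $k<k'$ we have $k\in Q_{k'}$. The corresponding nodes form an infinite chain in $\mathcal T$, which is impossible. □

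We use summation by parts in the following form. Suppose that the partial sums of $\{z_j\}$ are bounded by $Z$, and that the supremum norm and total variation of $\{c_j\}$ are at most $M$. Then $|\sum z_jc_j|\le2MZ$. In particular, for an interval $J\subset[L,2L)$,
$$\Big|\sum_{j\in J}\frac{e^{ij\varphi}}j\Big|\le\frac4{L|1-e^{i\varphi}|}.\tag{2.6}$$

## 3. Main results

**Theorem 3.1.** *Let $H$ be a real Hilbert space with $\dim H\ge2$. Let $\{r_n\}$ and $\{\lambda_n\}$ satisfy (1.4), and let $\beta\in[0,1]^{\mathbf N}$.*

(i) *If* (R) *holds, then $\mathcal A_\beta$ is the set of $\alpha\in X_\beta$ that satisfy* (N).

(ii) *If* (R) *fails, then $\mathcal A_\beta$ is complete coanalytic. Moreover, there is a continuous map $\mathcal T\mapsto\alpha^{\mathcal T}$ from trees to $X_\beta$ with the following properties. If $\mathcal T$ is well founded, then $\alpha^{\mathcal T}$ is acceptable. Otherwise (1.3) diverges for a problem in which $C$ is a plane, $S$ is a rotation, $F=0$, $A=0$ and $f$ is constant.*

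*Proof.* **Step 1. Condition (N) is necessary.** Take $C=H$, $F=0$ and $A=0$. For $S=I$ and $f(x)=x/2$, we have $z=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. So $\sum\alpha_n=\infty$.

For $S=0$, $f\equiv a\ne0$ and $x_1=0$, we have $z=0$ and $x_n=c_na$, where
$$c_1=0,\qquad c_{n+1}=\alpha_n+\beta_nc_n.$$
The requirement $c_n\to0$ is the second half of (N).

**Step 2. Under (R), condition (N) is sufficient.** Since $\alpha_n=c_{n+1}-c_n+\delta_nc_n$,
$$\alpha(I)\le(1+\delta(I))\sup_{n\ge\min I}c_n.$$
Also $\sum\delta_n\ge\sum\alpha_n=\infty$. Cut $\mathbf N$ into consecutive intervals $G_l$ with $2K\le\delta(G_l)\le2K+1$. Then $\alpha(G_l)\to0$, and (R) gives $\sum_{n\in G_l}\beta_n\delta_n\ge1$.

Consider a normalized problem, and let $E_l$ be the left side of (2.4) for $I=G_{l-1}\cup G_l$. We claim that
$$\limsup_l\max_{n\in G_l}\langle a,x_{n+1}\rangle\le0\quad\text{along any subsequence on which }E_l\to0.\tag{3.1}$$
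Choose $m=m_l\in G_{l-1}$ with $\|x_m-y_m\|^2\le E_l$. Then $d_m\le2\|x_m-y_m\|\to0$, so $x_m-W_1x_m\to0$ by Lemma 2.4. Weak cluster points of $\{x_{m_l}\}$ therefore lie in $\Omega$, and $\limsup_l\langle a,x_{m_l}\rangle\le0$.

Lemma 2.4 also gives $\|y_n-y_m\|\le\|x_n-x_m\|+\kappa\sqrt{d_n}+\kappa\sqrt{d_m}$. Hence, by (2.3),
$$\|x_{n+1}-x_m\|\le\|x_n-x_m\|+\delta_n\big(\kappa\sqrt{d_n}+\kappa\sqrt{d_m}+\|x_m-y_m\|\big)+2\alpha_n.$$
Over $G_{l-1}\cup G_l$ we have $\sum\delta_n\sqrt{d_n}\le\sqrt{(4K+2)E_l}$. Summing from $n=m$, we obtain $\max_{n\in G_l}\|x_{n+1}-x_m\|\to0$. This proves (3.1).

Given $\eta>0$, there is thus $\eta'>0$ such that $\langle a,x_{n+1}\rangle\le\eta$ on $G_l$ whenever $l$ is large and $E_l\le\eta'$. Let $\alpha(J)\le2$ with $\min J$ large. The $G_l$ that meet $J$, together with the preceding one, have total $\alpha$-sum at most $3$. By (2.4), $\sum E_l\le26$ over the $G_l$ that meet $J$. At most $26/\eta'$ of them have $E_l>\eta'$, and their total $\alpha$-sum is $o(1)$. Therefore
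$$\sum_{n\in J}\alpha_n\langle a,x_{n+1}\rangle\le2\eta+o(1).$$
This gives (2.5), and (i) is proved.

**Step 3. Construction of $\alpha^{\mathcal T}$.** From now on assume that (R) fails. For all $N,L,\eta>0$ there is an interval $I\subset[N,\infty)$ with $\delta(I)\ge L$ and $\sum_I\beta_n\delta_n\le\eta$. Otherwise, cutting an arbitrary interval $I$ into pieces would give
$$\delta(I)\le N+L+\frac{L+1}\eta\sum_{n\in I}\beta_n\delta_n,$$
which is (R).

Put $\chi_n=1$ if $\beta_n\le\frac12$ and $\chi_n=0$ otherwise. Then $|\delta_n-\chi_n|\le2\beta_n\delta_n$. So we can choose disjoint intervals $I_2,I_3,\dots$, in increasing order, with
$$\chi(I_\nu)=2^\nu,\qquad\sum_{n\in I_\nu}|\delta_n-\chi_n|\le2^{-\nu}.\tag{3.2}$$
List the $n\in\bigcup I_\nu$ with $\chi_n=1$ as $n(4)<n(5)<\cdots$. Then $n(j)\in I_\nu$ exactly when $j\in\Delta_\nu:=[2^\nu,2^{\nu+1})$.

Given a tree $\mathcal T$, put $b_j=1$ if there is $k\in Z_{\mathcal T}$ with $j\in\Delta_{k^2}$ and $\cos j\theta_k>0$. Put $b_j=0$ otherwise. Define $\alpha=\alpha^{\mathcal T}$ by
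$$\alpha_{n(j)}=\frac{1+b_j}j\quad(j\ge4),\qquad\alpha_n=0\ \text{ for all other }n.\tag{3.3}$$
Then $\alpha\in X_\beta$ and $\frac12\le\alpha(I_\nu)\le2$, so $\sum\alpha_n=\infty$. Each coordinate depends on at most one node, so the map $\mathcal T\mapsto\alpha^{\mathcal T}$ is continuous.

**Step 4. A well-founded tree gives an acceptable sequence.** Consider a normalized problem, and put $p_j=x_{n(j)}$ and $q_j=y_{n(j)}$. By (2.3),
$$\|x_{n+1}-x_n-\chi_n(y_n-x_n)\|\le2|\delta_n-\chi_n|+2\alpha_n.$$
Hence $x_{n(j)+1}-q_j\to0$. Moreover,
$$\sum_{j\in\Delta_\nu}\|p_{j+1}-q_j\|\le7,\qquad\sum_{j\in\Delta_\nu}d_{n(j)}\le18.\tag{3.4}$$
The first bound uses (3.2), with the last term of the sum estimated by $2$. The second follows from (2.4).

An interval of $\alpha$-sum at most $2$ meets at most six of the $I_\nu$. To prove (2.5), it is therefore enough to show that every sequence of intervals $J_l\subset\Delta_{\nu_l}$ with $\nu_l\to\infty$ has a subsequence along which
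$$\limsup_l\Big\langle a,\sum_{j\in J_l}\frac{1+b_j}jq_j\Big\rangle\le0.\tag{3.5}$$

Define
$$v_l(\varphi)=\sum_{j\in J_l}\frac{e^{-ij\varphi}}jq_j.$$
Then $\|v_l(\varphi)\|\le1$. A shift of the index and (3.4) give, uniformly in $\varphi$,
$$\sum_{j\in J_l}\frac{e^{-ij\varphi}}jp_j=e^{-i\varphi}v_l(\varphi)+O(2^{-\nu_l}).\tag{3.6}$$
Pass to a subsequence along which $\sum_{J_l}1/j\to\ell$ and $v_l(0)\rightharpoonup w$. Then $\|w\|\le\ell\le1$.

Fix $n$ and $x\in\mathbb B$. By Lemma 2.4, $\|W_nx-q_j\|\le\|x-p_j\|+\kappa_n\sqrt{d_{n(j)}}$. Therefore
$$g_j:=\|x-p_j\|^2-\|W_nx-q_j\|^2+(4\kappa_n+\kappa_n^2)\sqrt{d_{n(j)}}\ge0.$$
Expanding the squares,
$$g_j=D_n(x)+2\langle W_nx,q_j\rangle-2\langle x,p_j\rangle+O\big(\sqrt{d_{n(j)}}\big).\tag{3.7}$$
By (3.4) and the Cauchy–Schwarz inequality, $\sum_{J_l}\sqrt{d_{n(j)}}/j\to0$. Thus
$$0\le\lim_l\sum_{j\in J_l}\frac{g_j}j=\ell D_n(x)+2\langle W_nx-x,w\rangle.\tag{3.8}$$
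If $\ell>0$ and $x=w/\ell$, the right side equals $-\ell\|W_nx-x\|^2$, so $w/\ell\in\Omega$. If $\ell=0$, then $w=0$. In both cases
$$\langle a,w\rangle\le0.\tag{3.9}$$

Next we show that
$$\varphi_l\to\varphi\ \text{ and }\ 2^{\nu_l}|\varphi_l-\varphi|\to\infty\quad\text{imply}\quad v_l(\varphi_l)\rightharpoonup0.\tag{3.10}$$
Let $v$ be the weak limit of a subsequence of $\{v_l(\varphi_l)\}$. Because $g_j\ge0$,
$$\Big|\sum_{j\in J_l}e^{-ij\varphi_l}\frac{g_j}j\Big|\le\sum_{j\in J_l}\frac{g_j}j.$$
Passing to the limit with (3.6)–(3.8), we obtain
$$|\langle W_nx,v\rangle-e^{-i\varphi}\langle x,v\rangle|\le D_n(x)+\langle W_nx-x,w\rangle.\tag{3.11}$$

Inequality (3.11) holds for every $n$ and every $x\in\mathbb B$, and it no longer contains $\kappa_n$. We may therefore apply it to the orbit itself, with $n=n(j)$ and $x=p_j$. For $\zeta_j=e^{ij\varphi}\langle q_j,v\rangle$, it gives
$$|\zeta_j-\zeta_{j-1}|\le d_{n(j)}+\langle q_j-q_{j-1},w\rangle+2\|p_j-q_{j-1}\|.$$
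The middle term telescopes. By (3.4), $\{\zeta_j\}$ has total variation at most $34$ on each $\Delta_\nu$, and $|\zeta_j|\le1$. Summation by parts yields
$$\big\langle\overline{v_l(\varphi_l)},v\big\rangle=\sum_{j\in J_l}e^{ij(\varphi_l-\varphi)}\frac{\zeta_j}j=O\Big(\frac1{2^{\nu_l}|\varphi_l-\varphi|}\Big)\to0.$$
Along the subsequence, the left side tends to $\|v\|^2$. So $v=0$, and (3.10) is proved.

If $\{b_j\}$ vanishes on $J_l$ for infinitely many $l$, then (3.5) follows from (3.9). Otherwise we may assume that $\nu_l=k_l^2$ with $k_l\in Z_{\mathcal T}$, and that $\vartheta_l:=\theta_{k_l}$ converges to some $\theta$. Lemma 2.7(b) gives $2^{\nu_l}|\vartheta_l-\theta|\to\infty$. So, for each integer $m\ne0$,
$$v_l(m\vartheta_l)\rightharpoonup0\quad\text{and}\quad\sum_{j\in J_l}\frac{e^{imj\vartheta_l}}j\to0.\tag{3.12}$$
The first limit is (3.10). The second follows from (2.6), because $2^{\nu_l}|1-e^{im\vartheta_l}|\to\infty$ whether or not $e^{im\theta}=1$.

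Let $\psi$ be the indicator of $\{t:\cos t>0\}$, so that $b_j=\psi(j\vartheta_l)$ on $J_l$. Given $\eta>0$, choose real trigonometric polynomials $\psi_-\le\psi\le\psi_+$ whose constant terms $c_-\le\frac12\le c_+$ differ by less than $\eta$. By (3.12),
$$\sum_{j\in J_l}\frac{\psi_-(j\vartheta_l)}jq_j\rightharpoonup c_-w,\qquad\sum_{j\in J_l}\frac{(\psi_+-\psi_-)(j\vartheta_l)}j\le\eta+o(1).$$
As $\eta$ is arbitrary, $\sum_{J_l}b_jq_j/j\rightharpoonup w/2$. The limit in (3.5) is therefore $\frac32\langle a,w\rangle\le0$. By Lemma 2.6, $\alpha^{\mathcal T}$ is acceptable.

**Step 5. An infinite branch gives divergence.** Take $\theta$ from Lemma 2.7(a). Let $C$ be a two-dimensional subspace, identified with $\mathbf C$. Let $F=0$, $A=0$, $Sx=e^{i\theta}x$ and $f\equiv1$, and let $x_1\in C$ be arbitrary. Then $\Omega=\{0\}$ and
$$x_{n+1}=e^{i\theta\chi_n}x_n+\alpha_n+\varepsilon_nx_n,\qquad|\varepsilon_n|\le2|\delta_n-\chi_n|+\alpha_n.$$

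Suppose that $\{x_n\}$ converges. Taking $n=n(j)$ shows that the limit is $0$. Since $\sum_{I_\nu}|\varepsilon_n|\le3$, solving the recursion across $I_\nu$ gives
$$\Big|\sum_{j\in\Delta_\nu}\frac{1+b_j}je^{-ij\theta}\Big|\le5\sup_{n\ge\min I_\nu}|x_n|\to0.\tag{3.13}$$
Let $\nu=k^2$, where $k$ runs through the subset in Lemma 2.7(a). Replacing $\theta$ by $\theta_k$ changes the sum by $o(1)$. Since $t^+\ge(t+t^2)/2$ on $[-1,1]$, the real part of the new sum satisfies
$$\sum_{j\in\Delta_\nu}\frac{\cos j\theta_k+(\cos j\theta_k)^+}j\ge\sum_{j\in\Delta_\nu}\frac{1+6\cos j\theta_k+\cos2j\theta_k}{4j}.$$
By (2.6), the right side tends to $\frac14\log2$. This contradicts (3.13).

Steps 4 and 5 show that $\mathrm{WF}$ is a continuous preimage of $\mathcal A_\beta$.

**Step 6. The set $\mathcal A_\beta$ is coanalytic.** By Step 1 and Lemma 2.6, $\alpha\notin\mathcal A_\beta$ exactly when $\sum\alpha_n<\infty$ or $x_n\not\to0$ for some normalized problem. We show that the second alternative defines an analytic set.

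We may assume that $H$ is separable. Indeed, a normalized problem in a nonseparable space can be restricted to a separable infinite-dimensional closed subspace that contains $a$ and $x_1$ and is invariant under $P_C$, $AP_C$, $SP_C$ and all $T_{r_n}$. The restriction is normalized and has the same iterates. Conversely, a normalized problem in a subspace is one in $H$.

Consider tuples $(P,\hat A,\hat S,\{U_n\},a,x_1)$ in which $P,\mu\hat A,\hat S:H\to H$ and $U_n:\mathbb B\to H$ are nonexpansive and $a,x_1\in\mathbb B$. With pointwise convergence they form a Polish space, on which evaluation is continuous. Impose the following conditions, for all arguments.

1. $P0=\hat S0=U_n0=0$, $PU_n=U_n$, and $\langle x-Px,Px'-Px\rangle\le0$.
2. $\hat A$ is $\mu$-inverse-strongly monotone on $P(H)$, and $\langle\hat A0,Px\rangle\ge0$.
3. The set $\{(U_nx,(x-U_nx)/r_n):x\in\mathbb B,\ n\ge1\}$ is monotone.
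4. The solutions $z_k\in\mathbb B$ of $z_k=a/k+(1-1/k)\hat SP(I-\lambda_1\hat A)U_1z_k$ tend to $0$.

The first three conditions are closed. On the set they define, the fourth is Borel, because $z_k$ is a limit of Picard iterates. By (2.1) and Lemma 2.2(a), every normalized problem gives such a tuple, with $P=P_C$, $\hat A=AP_C$, $\hat S=SP_C$ and $U_n=T_{r_n}|_{\mathbb B}$.

Conversely, take a tuple satisfying the four conditions. By the first, $P$ is the metric projection onto the closed convex hull $C$ of $P(H)$, and so $C=P(H)$. Let $A$ and $S$ be the restrictions of $\hat A$ and $\hat S$ to $C$. The set in the third condition has bounded range by (1.4). Extend it to an operator $B$ as in Lemma 2.2(b), and put
$$F(x,y)=\sup_{\xi\in Bx}\langle\xi,y-x\rangle\qquad(x,y\in C).$$
This bifunction is finite and satisfies (A1), (A2) and (A4). It satisfies (A3) because $B$ has bounded range and its graph is sequentially closed for strong $\times$ weak convergence.

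By construction $T_{r_n}=U_n$ on $\mathbb B$, and $0\in\Omega$. The fourth condition says that $0$ is the point of $\Omega\cap\mathbb B$ nearest to $a$. By convexity, $P_\Omega a=0$. So the tuple comes from a normalized problem.

Each $x_n$ depends continuously on $\alpha$ and the tuple. The pairs for which $x_n\not\to0$ therefore form a Borel set, and its projection to $X_\beta$ is analytic. Together with Lemma 2.3, this completes the proof. □

Our second theorem concerns the resolvent parameters. It applies, for example, to $\alpha_n=1/(n+2)$ and $\beta_n=1/2$, which satisfy all the requirements on the weights in [17].

**Theorem 3.2.** *Let $\dim H\ge2$. Fix weights with $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\gamma_n>0$. Let $\mathcal R$ be the set of $\{r_n\}\in(0,\infty)^{\mathbf N}$ for which*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{r_n}x_n$$
*converges strongly to $z=P_{EP(F)}f(z)$ for every problem with $S=I$ and $A=0$. Then $\mathrm{WF}$ is the preimage of $\mathcal R$ under a continuous map whose values are null sequences. In particular, $\mathcal R$ is neither Borel nor analytic.*

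*Proof.* Cut $\mathbf N$ into consecutive intervals $B_\nu$ with $1\le\alpha(B_\nu)\le2$. Choose a nondecreasing surjection $k:\mathbf N\to\mathbf N$ that grows so slowly that $\Lambda_\nu=L_{k(\nu)}$ satisfies $\Lambda_\nu^2\max_{B_\nu}\alpha_n\to0$. Given a tree $\mathcal T$, put
$$\psi_\nu(t)=1+\tfrac12\cos\theta_{k(\nu)}t\ \text{ if }k(\nu)\in Z_{\mathcal T},\qquad\psi_\nu=1\ \text{ otherwise}.$$
Start with $t_n=0$ at the first index of $B_\nu$, and define within $B_\nu$
$$\int_{t_n}^{t_n+h_n}\psi_\nu(t)\,dt=\Lambda_\nu\alpha_n,\qquad t_{n+1}=t_n+h_n,\qquad r_n=h_n/\gamma_n.$$
The sequence $\{r_n\}$ depends continuously on $\mathcal T$. Since $\frac23\Lambda_\nu\alpha_n\le h_n\le2\Lambda_\nu\alpha_n$,
$$\tfrac23\Lambda_\nu\le h(B_\nu)\le4\Lambda_\nu,\qquad\sum_{n\in B_\nu}h_n^2\le\sum_{n\in B_\nu}r_n^2\to0.\tag{3.14}$$

First suppose that $\mathcal T$ has an infinite branch, and take $\theta$ from Lemma 2.7(a). On a plane $C=\mathbf C$, let $F(x,y)=\langle-i\theta x,y-x\rangle$, with the real inner product. Let $f\equiv1$ and $x_1=0$. Then $EP(F)=\{0\}$ and $T_rx=x/(1-i\theta r)$ on $C$, so
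$$x_{n+1}=\alpha_n+\big(e^{i\theta h_n}+O(\alpha_n+r_n^2)\big)x_n.$$
As in (3.13), $x_n\to0$ would imply $\sum_{B_\nu}\alpha_ne^{-i\theta(t_n+h_n)}\to0$. But when $k(\nu)$ runs through the subset in Lemma 2.7(a), this sum equals
$$\frac1{\Lambda_\nu}\int_0^{h(B_\nu)}\psi_\nu(t)e^{-i\theta t}\,dt+o(1)=\frac{h(B_\nu)}{4\Lambda_\nu}+o(1).$$
The main term is at least $\frac16$. Hence $\{r_n\}\notin\mathcal R$.

Now let $\mathcal T$ be well founded. Normalization preserves $S=I$ and $A=0$, so we consider a normalized problem. Put $\xi_n=(x_n-u_n)/r_n$. Then
$$x_{n+1}=x_n-h_n\xi_n+\alpha_n(a-x_n),\qquad d_n=2r_n\langle\xi_n,u_n\rangle+\|x_n-u_n\|^2.\tag{3.15}$$
Here $\langle\xi_n,u_n\rangle\ge0$ by (2.1), and the sums $d(B_\nu)$ are bounded by (2.4). Using (3.14), (3.15) and the Cauchy–Schwarz inequality, we find $M$ such that, for all $\nu$,
$$\Big\|\sum_{n\in B_\nu}h_n\xi_n\Big\|+\sum_{n\in B_\nu}h_n\big(\langle\xi_n,u_n\rangle+\|x_n-u_n\|+\|x_{n+1}-x_n\|\big)\le M.\tag{3.16}$$

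An interval of $\alpha$-sum at most $2$ meets at most four blocks. So it suffices to verify (2.5), along a subsequence, for intervals $J_l\subset B_{\nu_l}$ with $\nu_l\to\infty$. Write $\Lambda=\Lambda_{\nu_l}$ and $\vartheta_l=\theta_{k(\nu_l)}$, and put
$$v_l(\varphi)=\frac1\Lambda\sum_{n\in J_l}h_ne^{-i\varphi t_n}x_n.$$
By (3.16), replacing $x_n$ by $u_n$ or by $x_{n+1}$ changes this vector by $O(1/\Lambda)$. Summation by parts in (3.15) gives, for $|\varphi|\le2$,
$$\frac1\Lambda\sum_{n\in J_l}h_ne^{-i\varphi t_n}\xi_n=-i\varphi\,v_l(\varphi)+O(1/\Lambda).\tag{3.17}$$
Pass to a subsequence along which $h(J_l)/\Lambda\to\ell\le4$, $\vartheta_l\to\theta$, $v_l(0)\rightharpoonup w$ and $v_l(\vartheta_l)\rightharpoonup v$.

Fix $x\in H$ and $r>0$, and put $u=T_rx$ and $\xi=(x-u)/r$. By (2.1), $g_n=\langle\xi-\xi_n,u-u_n\rangle\ge0$. From (3.16) and (3.17),
$$0\le\lim_l\frac1\Lambda\sum_{n\in J_l}h_ng_n=\ell\langle\xi,u\rangle-\langle\xi,w\rangle.$$
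If $\ell>0$ and $x=w/\ell$, the right side equals $-\ell\|x-T_rx\|^2/r$. If $\ell=0$, then $w=0$. As before, $\langle a,w\rangle\le0$. Inserting the factors $e^{-i\vartheta_lt_n}$ into the same nonnegative sum gives
$$|\langle\xi,v\rangle-i\theta\langle u,v\rangle|\le8\langle\xi,u\rangle-\langle\xi,w\rangle.$$

Apply this inequality to $(u_n,\xi_n)$, multiply by $h_n$ and sum over a block. By (3.14)–(3.16), the sums
$$\sum_{n\in B_\nu}\big|\langle x_{n+1},v\rangle-e^{-i\theta h_n}\langle x_n,v\rangle\big|$$
are bounded in $\nu$. Thus $\zeta_n=e^{i\theta t_n}\langle x_n,v\rangle$ has uniformly bounded variation on the blocks.

We may assume that $k(\nu_l)\in Z_{\mathcal T}$ either for all $l$ or for none. In the first case, $\Lambda|\vartheta_l-\theta|\to\infty$ by Lemma 2.7(b). Comparison with an integral bounds the partial sums of $h_ne^{i(\vartheta_l-\theta)t_n}$ by $2/|\vartheta_l-\theta|+o(1)$. Summation by parts then gives
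$$\|v\|^2=\lim_l\frac1\Lambda\sum_{n\in J_l}h_ne^{i(\vartheta_l-\theta)t_n}\zeta_n=0.$$

Finally, $\Lambda\alpha_n=h_n\psi_{\nu_l}(t_n)+O(h_n^2)$. So $\sum_{J_l}\alpha_nx_{n+1}$ converges weakly to $w+\frac12\mathrm{Re}\,v=w$ in the first case, and to $w$ in the second. This proves (2.5), and hence $\{r_n\}\in\mathcal R$. □

## 4. Applications

We first return to Halpern's iteration. Call $\{\alpha_n\}\subset[0,1]$ *acceptable for* (1.1) if the iterates converge strongly to $P_{\mathrm{Fix}(S)}a$ for every closed convex $C\subset H$, every nonexpansive $S:C\to C$ with a fixed point, and all anchors and starting points in $C$.

**Theorem 4.1.** *Let $\dim H\ge2$. The set of sequences acceptable for (1.1) is complete coanalytic. So is the family of sets $E\subset\{2,3,\dots\}$ for which the sequence*
$$\alpha_n=\frac2n\ \ (n\in E),\qquad\alpha_n=\frac1n\ \ (n\notin E)$$
*is acceptable for (1.1).*

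*Proof.* Iteration (1.1) is (1.3) with $\beta_n=0$, $F=0$, $A=0$ and $f\equiv a$. In Step 6, add the closed conditions $\hat A=0$, $U_n=P|_{\mathbb B}$, $P\hat S=\hat S$, $Pa=a$ and $Px_1=x_1$. This shows that both sets are coanalytic.

For $\beta=0$ we may take $I_\nu=\Delta_\nu$ in Step 3, so that $n(j)=j$. Then $\alpha^{\mathcal T}$ has the displayed form, with $E=\{j\ge4:b_j=1\}$, apart from its first three terms. Changing these terms does not affect the limit, because the distance between two orbits shrinks at least by the factor $1-\alpha_n$ at each later step. The problem in Step 5 is an instance of (1.1). So $\mathrm{WF}$ is a continuous preimage of each set. □

The next result describes the limits of any list of control conditions.

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.1, and suppose that* (R) *fails. Let $\mathcal P\subset X_\beta$ be analytic, for instance Borel.*

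(a) *If $\mathcal P\subset\mathcal A_\beta$, there is a countable ordinal such that $\alpha^{\mathcal T}\in\mathcal A_\beta\setminus\mathcal P$ for every well-founded tree $\mathcal T$ of larger rank.*

(b) *If $\mathcal P\supset\mathcal A_\beta$, then $\mathcal P$ contains a sequence for which (1.3) diverges on a plane rotation.*

(c) *The least number of Borel sets whose union is $\mathcal A_\beta$ is $\aleph_1$.*

*Proof.* The set $\{\mathcal T:\alpha^{\mathcal T}\in\mathcal P\}$ is analytic. In (a) it is contained in $\mathrm{WF}$, so its ranks are bounded by Lemma 2.3. In (b) it contains $\mathrm{WF}$ and cannot equal it, so it contains a tree with an infinite branch. Part (c) follows from Lemma 2.3, since a countable union of Borel sets is Borel. □

**Remark 4.3.** Suppose that $\limsup\beta_n<1$. Then (N) reduces to Halpern's two conditions, and (R) is equivalent to
$$\liminf_{n\to\infty}(\beta_{n+1}+\dots+\beta_{n+L})>0\quad\text{for some }L.$$
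In the setting of Theorem 3.1, this is therefore the exact extent to which the assumption $\liminf\beta_n>0$ of [17] can be relaxed.

**Remark 4.4.** The schemes of [11] and [21] are special cases of (1.3) with $\beta_n=0$, and both admit the problem of Step 5. Under (1.4) and for $\dim H\ge2$, their sets of acceptable weights are therefore not Borel. For $\beta=0$, the tree of all sequences of length at most one already gives an acceptable sequence that violates all three conditions in (1.2).

**Remark 4.5.** Our results do not exclude a criterion that quantifies over all values of a real parameter or over all members of an uncountable family of test problems. They show that such a quantifier cannot be eliminated. Theorem 3.2 concerns the equilibrium problem alone. We do not know whether its conclusion persists when $S$ and $A$ are arbitrary.

## References

1. M. Ajtai, A.S. Kechris, *The set of continuous functions with everywhere convergent Fourier series*, Trans. Amer. Math. Soc. **302** (1987) 207–221.
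2. J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975) A1511–A1514. See also [5].
3. E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994) 123–145.
4. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
5. H. Brézis, F.E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976) 959–961.
6. F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967) 82–90.
7. C.E. Chidume, C.O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl. **318** (2006) 288–295.
8. P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005) 117–136.
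9. N. Dumitru, L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, arXiv:2611.27798 (2026).
10. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967) 957–961.
11. H. Iiduka, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal. **61** (2005) 341–350.
12. S. Kamimura, W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000) 226–240.
13. A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
14. P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A-B **284** (1977) A1357–A1359.
15. P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl. **59** (2010) 74–79.
16. S. Saejung, *Halpern's iteration in Banach spaces*, Nonlinear Anal. **73** (2010) 3431–3439.
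17. M. Shang, Y. Su, *An iterative method for equilibrium problems, variational inequality problems and fixed point problems*, J. Appl. Math. & Informatics **27** (2009) 161–173.
18. T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007) 99–106.
19. T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007) 342–352.
20. T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. **92** (2009) 602–613.
21. S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl. **331** (2007) 506–515.
22. R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992) 486–491.
23. H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002) 240–256.
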